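# A Simple Local Search for Constructing Hierarchical Oblivious Routing Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An oblivious routing scheme fixes the routes between all pairs of nodes before any traffic is known. Bienkowski, Korzeniowski and Räcke showed how to compute, for an undirected network with $n$ nodes, a single hierarchical decomposition that yields such a scheme with competitive ratio $\mathcal O(\sigma^2\log^2 n)$ for congestion. Here $\sigma$ is the gap between concurrent flows and the cuts found by a sparsest cut routine. Their running time is polynomial in $n$ and in the ratio of the largest to the smallest link capacity.

We give a short proof of this theorem under the same assumptions. The decomposition is found by a local search with one operation, and the analysis rests on one inequality for one potential function. The proof gives the smaller ratio $\mathcal O(\sigma\log^2 n)$, which is $\mathcal O(\log^3 n)$ for general and $\mathcal O(\log^2 n)$ for planar undirected networks.

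## 1 Introduction

In a large network it is expensive to base routing decisions on the current traffic. An oblivious scheme avoids this cost, since the route of a request is determined by its endpoints and by random choices alone. Such a scheme is judged by comparing its congestion with that of the best routing for the same requests.

Räcke [12] proved that every undirected network has an oblivious scheme that loses only a polylogarithmic factor. The scheme is derived from a single hierarchical decomposition of the network. Bienkowski, Korzeniowski and Räcke [3, Theorem 11] made this constructive, with competitive ratio $\mathcal O(\sigma^2\log^2 n)$ and running time polynomial in $n$ and the capacity ratio $c_{\max}$.

The construction in [3] proceeds from the root downwards and never revises a finished level. Each cluster must therefore satisfy a precondition that allows it to be partitioned later. The precondition is enforced by a separate algorithm, which has its own flow problem and an amortized analysis [3, Lemma 5 and Claims 6–8]. In addition, each sparse cut must be rounded to a union of subclusters before it is used [3, Claim 9].

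In this paper we show that all these steps can be dropped if every level stays open to change. We maintain a complete hierarchy. While some cluster has a sparse cut, we turn the smaller side of the cut into a new cluster, either beside the old one or directly below it. A potential that weights the levels geometrically decreases in both cases.

The only outside ingredient is the flow and cut routine that defines $\sigma$. We use it for one kind of flow problem instead of two, which saves a factor $\sigma$. The complete proof is in Sections 3 and 4.

### 1.1 Related work

Randomized oblivious routing goes back to Valiant and Brebner [16]. Azar et al. [2] compute an optimal oblivious scheme by linear programming. Räcke [13] obtains ratio $\mathcal O(\log n)$ from a convex combination of many trees, and Goranci et al. [5] prove that a single electrical routing with this ratio exists. None of these results provides a single decomposition.

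Harrelson, Hildrum and Rao [7] construct a single decomposition with ratio $\mathcal O(\log^2 n\log\log n)$ by a more intricate top-down algorithm. Räcke, Shah and Täubig [15] obtain $\mathcal O(\log^4 n)$ in almost linear time using a cut-matching game. Chekuri's lecture notes [4] present the construction of [3]. In the appendix, which is not needed for the main theorem, we show that a variant of our search also attains the ratio of [7], again in time polynomial in $n$ and $c_{\max}$.

A related line of work asks only that the tree approximate all cuts [14, 11, 8, 6]. The closest in method is that of Hajiaghayi [6], who obtains the optimal cut quality $\Theta(\log n)$. He minimizes a potential over binary trees, with entropy terms and a logarithmic size term, and one of his two operations restricts the tree to the two sides of a cut. His analysis needs a delicate estimate along paths of the tree, and he does not treat multicommodity routing.

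Several of our ingredients are known. The flow problems and the routing scheme are those of [3], which builds on [12]. Merging subclusters along a sparse cut also comes from these papers. Charging boundary links whenever their cluster shrinks is a standard device, used in [3] as well. Splitting the cluster itself when its boundary is responsible for a sparse cut is an idea of [7]. Our contribution is the potential (2), under which splitting and merging can be done on all levels, in any order, and along the unrounded cut.

## 2 Preliminaries

The network is an undirected graph $G$ on a set $V$ of $n\ge2$ nodes. The capacity $c(u,v)$ lies in $[1,c_{\max}]$ if $u$ and $v$ are linked, and is $0$ otherwise. We assume that $G$ is connected, as components can be handled separately. For disjoint sets $X,Y\subseteq V$ let

$$\mathrm{cap}(X,Y):=\sum_{u\in X,\,v\in Y}c(u,v),\qquad \overline X:=V\setminus X,\qquad \mathrm{out}(X):=\mathrm{cap}(X,\overline X).$$

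Node weights are extended to sets by summation. Logarithms are binary, and $h:=\lceil\log n\rceil$.

We regard flows as signed functions on arbitrarily oriented links, so that $-f$ is the reverse of $f$. An *oblivious routing scheme* specifies a unit $s$-$t$ flow $\mathrm{flow}_{s,t}$ for every pair $s,t$. Under a demand matrix $D$, the *load* of a link $e$ is $\sum_{s,t}D_{s,t}\,|\mathrm{flow}_{s,t}(e)|$. The *congestion* is the largest ratio of load to capacity. Let $\mathrm{opt}(D)$ be the least congestion of any fractional routing of $D$. The scheme has *competitive ratio* at most $\alpha$ if its congestion is at most $\alpha\cdot\mathrm{opt}(D)$ for all $D$.

### 2.1 The hierarchical decomposition

A *hierarchical decomposition* is a family of nonempty subsets of $V$, called *clusters*, that contains $V$ and all singletons, and in which any two sets are nested or disjoint. Inclusion arranges the clusters in a tree with root $V$. We write $X^+$ for the parent of a cluster $X\neq V$. A cluster is *inner* if it is not a singleton.

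## 3 The routing scheme

Let $H$ be an inner cluster. For a node $u$ in a child $X$ of $H$, put $w_H(u):=\mathrm{cap}(u,\overline X)$. Since $G$ is connected, each child has positive weight. The concurrent multicommodity flow problem (*CMCF-problem*) of $H$ has the demands

$$\mathrm{dem}(u,v):=\frac{w_H(u)\,w_H(v)}{w_H(H)}\qquad\text{for }(u,v)\in H\times H .$$

A solution has *throughput fraction* $q$ if it ships $q\cdot\mathrm{dem}(u,v)$ units for all pairs at once, uses only links inside $H$, and respects their capacities.

The following is a form of [3, Theorem 1]. We include a proof.

**Theorem 1** *Suppose that for each inner cluster $H$ of a hierarchical decomposition we are given a solution to its CMCF-problem with throughput fraction $q_H>0$. Then we can compute in polynomial time an oblivious routing scheme with competitive ratio at most*

$$2\max_{v\in V}\sum_{\text{inner }H\ni v}\frac1{q_H}.$$

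**Proof.** For an inner cluster $H$, let $\mu_H$ be the distribution $w_H/w_H(H)$ on $H$. If $w_H(u)>0$, we add up the flows of the commodities with source $u$ and divide by $q_Hw_H(u)$. This gives a unit flow $f_{H,u}$ from $u$ to $\mu_H$. These flows stay inside $H$ and satisfy

$$\sum_{u\in H}w_H(u)\,|f_{H,u}(e)|\le \frac{c(e)}{q_H}. \tag{1}$$

Here and below, terms with coefficient zero are omitted. For a singleton $H=\{u\}$, let $\mu_H$ be the point mass at $u$ and let $f_{H,u}:=0$.

For each cluster $X\ne V$,

$$F_X:=\sum_{u\in X}\frac{\mathrm{cap}(u,\overline X)}{\mathrm{out}(X)}\,\bigl(f_{X^+,u}-f_{X,u}\bigr)$$

is a unit flow from $\mu_X$ to $\mu_{X^+}$. To route from $s$ to $t$, we follow the tree path from $\{s\}$ to $\{t\}$. We add $F_X$ for each step up from a cluster $X$, and $-F_X$ for each step down to a cluster $X$. The sum is a unit $s$-$t$ flow.

A pair uses $F_X$ only if exactly one of its nodes lies in $X$. Every routing sends these pairs across the boundary of $X$, so their total demand is at most $\mathrm{opt}(D)\cdot\mathrm{out}(X)$. Hence the load of a link $e$ is at most

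$$\mathrm{opt}(D)\sum_{X\ne V}\sum_{u\in X}\mathrm{cap}(u,\overline X)\bigl(|f_{X^+,u}(e)|+|f_{X,u}(e)|\bigr)\;\le\;2\,\mathrm{opt}(D)\sum_{\text{inner }H}\ \sum_{u\in H}w_H(u)\,|f_{H,u}(e)| .$$

The inequality holds because $\mathrm{cap}(u,\overline X)$ equals $w_{X^+}(u)$, and is at most $w_X(u)$ if $X$ is inner. Only clusters that contain both endpoints of $e$ contribute to the right-hand side, so (1) gives the theorem. ■

## 4 Construction of the decomposition

We now construct a decomposition of height at most $h$ in which all CMCF-problems have a large throughput fraction.

A *cut* of an inner cluster $H$ is a partition of $H$ into two sets $A$ and $B$. It separates the demand

$$\mathrm{dem}(A,B)=\frac{2\,w_H(A)\,w_H(B)}{w_H(H)}\le 2\,w_H(A).$$

As in [3], the parameter $\sigma$ describes a polynomial time routine for CMCF-problems in induced subgraphs of $G$. For a cluster $H$, the routine returns a solution with some throughput fraction $q_H\geq 0$, together with a cut $(A,B)$ such that

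$$\mathrm{dem}(A,B)>0\qquad\text{and}\qquad\mathrm{cap}(A,B)\le\sigma\, q_H\,\mathrm{dem}(A,B).$$

For demands of our product form, such a routine exists with $\sigma=\mathcal O(\log n)$ in general graphs [10, 1] and with $\sigma=\mathcal O(1)$ in planar graphs [9]. We set $q_{\min}:=1/(128\,\sigma h)$.

**Lemma 2** *In time polynomial in $n$ and $c_{\max}$, we can compute a hierarchical decomposition of height at most $h$ such that $q_H\ge q_{\min}$ for every inner cluster $H$.*

The algorithm stores the decomposition level by level, counting upwards from the leaves.

**Definition 3** *A chain is a sequence $P_0,\dots,P_h$ of partitions of $V$ such that $P_h=\{V\}$, each partition refines the next, and every set in $P_i$ has at most $2^i$ nodes.*

Let $P_i(u)$ be the set of $P_i$ that contains $u$, and let $w_i(u):=\mathrm{cap}(u,\overline{P_i(u)})$.

The sets that occur in a chain form a hierarchical decomposition of height at most $h$. A set may occur on several levels. If $i$ is the lowest level on which an inner cluster $H$ occurs, then $i\ge1$ and the children of $H$ are the sets of $P_{i-1}$ inside $H$. Thus $w_H=w_{i-1}$ on $H$.

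We change a chain by only one operation. Let $j<h$, and let $A$ be a nonempty set of at most $2^j$ nodes that lies inside one set of $P_{j+1}$.

> CARVE$(A,j)$: In each of $P_0,\dots,P_j$, replace every set $X$ by $X\cap A$ and $X\setminus A$, and discard empty sets. Then, in $P_j$, unite the sets inside $A$ into the single set $A$.

The conditions on $A$ ensure that the result is again a chain. Figure 1 shows the whole algorithm.

```
DECOMPOSE (G)
    P_h := {V}
    P_0, ..., P_{h-1} := the partition into singletons
    while some inner cluster H has q_H < q_min do
        i := the lowest level with H ∈ P_i
        (A, B) := the cut returned for H, where |A| ≤ |B|
        if w_i(A) ≥ w_{i-1}(A)/4 then CARVE(A, i)
                                 else CARVE(A, i-1)
    return P_0 ∪ ... ∪ P_h
```

Figure 1: The algorithm DECOMPOSE

If links leaving $H$ account for at least a quarter of the weight of $A$, then $H$ is split into $A$ and $B$. Otherwise $A$ becomes a child of $H$.

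**Proof of Lemma 2.** When the algorithm stops, its output has the required properties. It remains to bound the number of iterations. Give each nonempty set $X$ the *price* $g(X):=h+\log|X|$, and define

$$\Phi:=\sum_{\ell=0}^{h-1}2^\ell\sum_{X\in P_\ell}g(X)\,\mathrm{out}(X). \tag{2}$$

In other words, an ordered pair $(u,v)$ *pays* $2^\ell g(P_\ell(u))\,c(u,v)$ on each level $\ell$ that separates $u$ from $v$.

We use three features of $\Phi$. All prices lie between $h$ and $2h$. Halving a set lowers its price by $1$. Finally, each level outweighs all lower levels together.

Fix an iteration, and put $\delta:=\mathrm{cap}(A,B)$ and $W:=w_{i-1}(A)=w_H(A)$. The cut separates positive demand, so $W$ is a nonempty sum of link capacities. Moreover, $\delta\le\sigma q_{\min}\cdot2W$. Hence

$$W\ge1\qquad\text{and}\qquad 8h\delta\le W/8. \tag{3}$$

Let CARVE$(A,j)$ be the operation performed. It is legal. Indeed, $A\subseteq H\in P_i$ and $|A|\le|H|/2\le2^{i-1}$. Furthermore, $j=i$ is chosen only if $w_i(A)>0$, which forces $i<h$.

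**Claim 4** *The change of the potential satisfies*

$$\frac{\Delta\Phi}{2^j}\;\le\;8h\delta+g(A)\,w_i(A)-\sum_{u\in A}g(P_j(u))\,w_j(u).$$

**Proof.** The operation affects only the levels $0,\dots,j$, and on these levels only subsets of $H$. Call an ordered pair *crossing* if it has one node in $A$ and the other in $B$. The crossing pairs have total capacity $2\delta$. After the operation, their payments on these levels are therefore at most

$$2\delta\cdot2h\cdot(2^0+\dots+2^j)\le2^j\cdot8h\delta .$$

Now let $(u,v)$ be a non-crossing pair. On a level below $j$ it does not become newly separated, and the set containing $u$ does not grow. So its payment there does not rise. The same holds on level $j$ if $u\notin A$.

This leaves the payments on level $j$ by pairs with $u\in A$. Before the operation, these pairs, crossing or not, paid $2^j\sum_{u\in A}g(P_j(u))\,w_j(u)$. Afterwards, a non-crossing pair of this kind is separated only if $v\notin H$. The non-crossing ones thus pay $2^jg(A)\,\mathrm{cap}(A,\overline H)=2^jg(A)\,w_i(A)$. ■

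We apply the claim and (3) to the two branches of the algorithm.

If $j=i$, then $w_i(A)\ge W/4$. For all $u\in A$ we have $P_j(u)=H$, and $g(H)\ge g(A)+1$. Therefore

$$\Delta\Phi/2^j\le 8h\delta-w_i(A)\le W/8-W/4=-W/8 .$$

If $j=i-1$, then $w_i(A)<W/4$. Since all prices lie between $h$ and $2h$,

$$\Delta\Phi/2^j\le 8h\delta+2h\,w_i(A)-hW\le W/8-hW/2\le-W/8 .$$

Thus every iteration lowers $\Phi$ by at least $1/8$. The potential is nonnegative, and initially it is at most $2^h\cdot h\cdot n^2c_{\max}\le 2hn^3c_{\max}$. So there are at most $16hn^3c_{\max}$ iterations. Each test of the loop condition calls the routine for fewer than $n$ inner clusters. This proves Lemma 2. ■

**Theorem 5** *Let $G$ be a connected undirected network with $n\ge2$ nodes and link capacities in $[1,c_{\max}]$, and let $\sigma$ be the gap of the flow and cut routine on $G$. In time polynomial in $n$ and $c_{\max}$, we can construct a hierarchical decomposition of $G$ of height at most $\lceil\log n\rceil$ whose oblivious routing scheme has competitive ratio at most $256\,\sigma\lceil\log n\rceil^2$.*

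**Proof.** In the decomposition of Lemma 2, each node lies in at most $h$ inner clusters. Theorem 1 gives the ratio $2h/q_{\min}=256\,\sigma h^2$. ■

**Remark 6** Since $\sigma\ge1$, Theorem 5 contains the bound $\mathcal O(\sigma^2\log^2n)$ of [3, Theorem 11]. It also makes constructive the bound $\mathcal O(\sigma\log^2n)$, which [3, Remark 12] obtains using exact sparsest cuts. The ratio is $\mathcal O(\log^3n)$ for general networks and $\mathcal O(\log^2n)$ for planar networks.

## A Appendix

### A.1 The ratio of Harrelson, Hildrum and Rao

Following [7], one can demand less throughput from a cluster that is much smaller than its parent. With suitable prices, our local search supports this refinement.

**Theorem 7** *Under the assumptions of Theorem 5, a hierarchical decomposition with competitive ratio at most $768\,\sigma h(1+\ln h)=\mathcal O(\sigma\log n\log\log n)$ can be constructed in time polynomial in $n$ and $c_{\max}$.*

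**Proof.** Define the *rank* $r(X):=\lceil\log|X|\rceil$ and the *drop* $k(X):=r(X^+)-r(X)$, with $k(V):=0$. We maintain a decomposition in which every cluster $X\neq V$ has positive drop. Initially it consists of $V$ and the singletons. With $\eta_k:=1+\frac12+\dots+\frac1k$, define prices and a potential by

$$\pi(X):=4^{r(X^+)}\Bigl(2-\frac{\eta_{k(X)}}{\eta_h}\Bigr),\qquad\Psi:=\sum_{X\ne V}\pi(X)\,\mathrm{out}(X).$$

A pair $(u,v)$ pays $\pi(X)\,c(u,v)$ for each cluster $X$ that contains $u$ but not $v$. The price $\pi(X)$ lies between $4^{r(X^+)}$ and $2\cdot4^{r(X^+)}$. It does not rise if $r(X)$, $r(X^+)$ or both decrease.

*The step.* Suppose that an inner cluster $H$ has $q_H<1/(192\,\sigma L_H)$, where $L_H:=(k(H)+1)\,\eta_h$. Let $(A,B)$ be its cut, with $|A|\le|B|$, so that $r(A)<r(H)$. Put $\delta:=\mathrm{cap}(A,B)$, $W:=w_H(A)$ and $b:=\mathrm{cap}(A,\overline H)$. As in (3), we have $W\ge1$ and $6\delta\le W/(16L_H)$.

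Form two copies of the subtree rooted at $H$ by intersecting all its clusters with $A$ and with $B$, respectively. Discard empty sets, and replace the old subtree as follows.

1. If $b\ge W/8$, then $H\ne V$. Remove $H$ and attach both copies to $Y:=H^+$.
2. Otherwise keep $Y:=H$. Its new children are the root $A$ of the first copy and the children of the root of the second copy, each with its subtree.

Finally, contract every tree node that has the same rank as its parent into that parent. This removes duplicates, makes all drops below the root positive, and leaves the parent rank of each surviving cluster unchanged.

*The change of $\Psi$.* Let $R:=4^{r(Y)}$. After the step, a crossing pair pays only for clusters whose parents have distinct ranks of at most $r(Y)$. So the crossing pairs pay at most $2\delta\cdot2R\cdot\frac43\le6R\delta$ in total. A non-crossing pair pays for at most one copy of a replaced cluster $X$, and only if it paid for $X$ before. The price of that copy is at most the old price of $X$.

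In Case 1, the cluster $A$ has drop at least $k(H)+1$. Its price is therefore lower than the old price of $H$ by at least $R/L_H$, and

$$\Delta\Psi/R\le6\delta-b/L_H\le-W/(16L_H).$$

In Case 2, each pair counted in $W$ paid a price of at least $R$ for a child $X$ of $H$. If $X\cap A$ survives, it has price at most $R/2$, since $r(A)<r(H)$. The additional cluster $A$ costs the non-crossing pairs at most $2Rb$. Hence

$$\Delta\Psi/R\le6\delta+2b-W/2\le-W/8 .$$

Each step thus lowers $\Psi$ by at least $1/(16(h+1)\eta_h)$. Initially $\Psi\le8n^4c_{\max}$, so the search ends after polynomially many steps.

At that point, $1/q_H\le192\,\sigma\eta_h(k(H)+1)$ for every inner cluster $H$. Each node lies in at most $h$ inner clusters, and their drops sum to at most $h$. Theorem 1 gives the ratio $2\cdot192\,\sigma\eta_h\cdot2h\le768\,\sigma h(1+\ln h)$. ■
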